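# Generalized Split Feasibility Problem: The Exact Entropy of Meir–Keeler Viscosity Iterations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In real Hilbert spaces, we study iterations that converge strongly to the solution of a generalized split feasibility problem selected by a Meir–Keeler contraction $f$. Let $N(\varepsilon)$ be the largest number of iterates at mutual distance at least $\varepsilon$. The contractivity of $f$ is measured by a convex gauge $\psi$, and $\psi'(0)=0$ unless $f$ is a Banach contraction. For every gauge with $\psi'(0)=0$, we prove that the best worst-case growth of $\log N(\varepsilon)$ among deterministic methods is $(\pi+o(1))E(\varepsilon)$, where $E$ is the value of a one-dimensional variational problem determined by $\psi$. The lower bound holds in $\ell^2$, for all small $\varepsilon$, on a single firmly nonexpansive mapping that depends on the method. An implicit scheme attains it for demimetric constraints that satisfy a closedness condition. In the worst case, $N(\varepsilon)$ therefore outgrows every power of $1/\varepsilon$, although it can be kept polynomial for Banach contractions.

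*Key words and phrases.* Generalized split feasibility problem, Meir–Keeler contraction, viscosity approximation, metric entropy, lower bound.

## 1. Introduction

The split feasibility problem of Censor and Elfving [3] asks for a point of one closed convex set whose image under a linear map lies in another. Tian and Jiang [18] replaced these sets by the solution set of a variational inequality and the fixed point set of a nonexpansive mapping. Izuchukwu *et al.* [8] then passed from variational inequalities to monotone inclusions.

Recently, Enyi *et al.* [4] considered the following Generalized Split Feasibility Problem (GSFP):

$$\text{find a point of }\ \Gamma=\{u\in (A+B)^{-1}(0)\cap F(T):\ Lu\in F(S)\}. \tag{1.1}$$

Here $A$ is monotone and Lipschitz continuous, $B$ is maximal monotone, $L$ is bounded and linear, $T$ is demicontractive, $S$ is demimetric, and $F(\cdot)$ denotes the fixed point set. They proposed the scheme

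$$\begin{cases}x_n=u_n+\alpha_n(u_n-u_{n-1}),\\ v_n=x_n-\delta_nL^*(I-S)Lx_n,\\ z_n=J^B_{\lambda_n}(I-\lambda_nA)v_n,\\ q_n=z_n-\lambda_n(Av_n-Az_n),\\ u_{n+1}=\beta_nf(v_n)+(1-\beta_n)(\mu I+(1-\mu)T)q_n,\end{cases} \tag{1.2}$$

where $J^B_\lambda=(I+\lambda B)^{-1}$. Their main theorem asserts strong convergence to the *viscosity solution* $u^*=P_\Gamma f(u^*)$. The step sizes are self-adaptive, and $f$ may be any Meir–Keeler contraction.

For convergence alone, the passage from Banach to Meir–Keeler contractions costs nothing: Suzuki [16] reduced both cases to that of a constant $f$. Its quantitative cost is harder to measure, since computable rates of convergence need not exist even for constant $f$ (see [15]). Körnlein [11] obtained rates of metastability for Banach contractions, and Kohlenbach and Pinto [10] obtained them for Meir–Keeler contractions. These are upper bounds, and a rate of metastability does not in general limit how often a sequence moves by $\varepsilon$ (see [2]).

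We therefore count the substantially different answers that a method gives. For a sequence $\{u_n\}$, put

$$N(\varepsilon)=\sup\{\#J:\ \|u_j-u_m\|\ge\varepsilon\ \text{ for all distinct } j,m\in J\}.$$

We call $\log N(\varepsilon)$ the *entropy* of the sequence. The sequence has at least $N(\varepsilon)-1$ fluctuations of size $\varepsilon$, and at least $N(\varepsilon)-1$ of its terms have error $\varepsilon/2$ or more.

For the projections of one point onto decreasing convex sets with a common point, the Pythagorean inequality gives $N(\varepsilon)=O(\varepsilon^{-2})$. Feischl [5] and Gantumur [6] proved substitutes of power type for this inequality in nonsymmetric linear Galerkin problems. These are the closest estimates known to us. They need a uniform stability constant, which a Meir–Keeler contraction does not provide.

This leads to the following questions about (1.2).

- How large must its entropy be when $f$ is a Meir–Keeler contraction?
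- How much can be gained by other parameters, or by an entirely different method?

We answer both to first order. Every Meir–Keeler contraction satisfies

$$\|f(x)-f(y)\|^2\le\|x-y\|^2-\psi(\|x-y\|^2) \tag{1.3}$$

for a convex gauge $\psi$ (Definition 2.2). Put

$$E(\varepsilon)=\sup_b\int_{\varepsilon^2}^1\frac{\sqrt{b'(v)}}{b(v)+\psi(v)}\,dv, \tag{1.4}$$

where $b$ ranges over the nonnegative, nondecreasing, absolutely continuous functions. For each gauge with $\psi'(0)=0$, we construct a mapping $f$ on $\ell^2$ that satisfies (1.3) and has the following property. Every deterministic method that converges to the viscosity solution for all firmly nonexpansive $T$ with a fixed point has, on one such $T$,

$$\log N(\varepsilon)\ge(\pi-o(1))E(\varepsilon)\qquad(\varepsilon\to0).$$

An implicit scheme attains the matching upper bound for (1.1), provided $I-T$ and $I-S$ are closed at zero. So does (1.2) for a single nonexpansive constraint, if $\psi$ dominates a power near zero, $\beta_n=(n+1)^{-a}$ with $0<a<1$, and the inertial terms are suitably small.

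Section 2 collects definitions and lemmas. Section 3 specifies the algorithms and the class of competing methods, and Section 4 proves the two bounds. Section 5 treats the split linear inverse problem, and Section 6 contains worked examples.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $G=I-f$.

**Definition 2.1.** ([13]) A mapping $f:H\to H$ is a *Meir–Keeler contraction* if for each $r>0$ there is $\sigma>0$ such that $r\le\|x-y\|<r+\sigma$ implies $\|f(x)-f(y)\|<r$.

**Lemma 2.1.** ([13, 16]) *A mapping $f:H\to H$ is a Meir–Keeler contraction if and only if for each $r>0$ there is $\delta\in(0,1)$ such that $\|f(x)-f(y)\|\le\delta\|x-y\|$ whenever $\|x-y\|\ge r$. Such a mapping has exactly one fixed point.*

**Definition 2.2.** A *gauge* is a convex function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $0<\psi(v)\le v$ for $v>0$. It is *flat* if $\psi'(0)=0$. A mapping that satisfies (1.3) is a *$\psi$-contraction*.

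**Remark 2.1.** A gauge is increasing and $1$-Lipschitz, and $\psi(v)/v$ is nondecreasing. By Lemma 2.1, every $\psi$-contraction is a Meir–Keeler contraction. Conversely, if $\delta_k$ corresponds to $r=k^{-1/2}$ in Lemma 2.1, then (1.3) holds with
$$\psi(v)=\sum_{k\ge1}2^{-k}(1-\delta_k^2)(v-1/k)_+ .$$
If $f$ is not a Banach contraction, all its gauges are flat.

Inequality (1.3) is equivalent to

$$2\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2+\psi(\|x-y\|^2). \tag{2.1}$$

Separating the cases $\|x-y\|\ge r$ and $\|x-y\|<r$, we also obtain, for every $r>0$,

$$\|f(x)-f(y)\|\le(1-\gamma_r)\|x-y\|+\gamma_rr,\qquad \gamma_r:=\frac{\psi(r^2)}{2r^2}. \tag{2.2}$$

For a nonempty closed convex set $\Gamma$, the viscosity solution is the unique $u^*\in\Gamma$ with $\langle Gu^*,p-u^*\rangle\ge0$ for all $p\in\Gamma$.

The next lemma is due to Grünbaum and Zarantonello [7]. We include a proof of the form we need.

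**Lemma 2.2.** *A $\psi$-contraction from a subset of $H$ into $H$ extends to a $\psi$-contraction on $H$.*

*Proof.* Let $\Phi(v)=v-\psi(v)$, a concave nondecreasing function. By Zorn's lemma, weak compactness of balls and a translation, it suffices to extend $f$ from a finite set $\{x_j\}$ to the point $0$.

The function $g\mapsto\max_j\big(\|g-f(x_j)\|^2-\Phi(\|x_j\|^2)\big)$ has a minimizer $\sum p_jf(x_j)$, where $p$ is a probability vector supported on the active indices. Let $X,X'$ be independent, each equal to $x_j$ with probability $p_j$. The minimum equals
$$\tfrac12\mathbb E\|f(X)-f(X')\|^2-\mathbb E\,\Phi(\|X\|^2).$$
It is therefore enough to show that $\mathbb E\,\Phi(\|X-X'\|^2)\le2\,\mathbb E\,\Phi(\|X\|^2)$.

On a finite set, $\Phi$ is a nonnegative combination of functions $\min\{v,c\}$. For such a function, the left side is at most
$$2c\,\mathbb P(\|X\|^2>c)+2\,\mathbb E\big[\|X\|^2;\ \|X\|^2\le c\big],$$
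which is the right side. □

**Lemma 2.3.** ([17]) *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$, and let $T_\mu=\mu I+(1-\mu)T$ with $0<\mu<1$. Suppose $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$. Then, for all $w,h_1\in H$, the sequence $h_{n+1}=\beta_nw+(1-\beta_n)T_\mu h_n$ converges strongly to $P_{F(T)}w$.*

Write $\ell(v_0,v_1)$ for the supremum in (1.4) when the integral is taken over $[v_0,v_1]$. Thus $E(\varepsilon)=\ell(\varepsilon^2,1)$. Our error terms will be multiples of
$$\Lambda(\varepsilon)=\log\big(2/\psi(\varepsilon^2)\big)\ge\log 2,\qquad 0<\varepsilon<1.$$

**Lemma 2.4.** *Let $0<v_0<v_1<v_2$.*

1. *For each admissible $b$, the integral over $[v_0,v_1]$ is at most $\sqrt{(v_1-v_0)/(b(v_0)+\psi(v_0))}$.*
2. *The quantity $\ell$ increases with the interval, and $\ell(v_0,v_2)\le\ell(v_0,v_1)+\ell(v_1,v_2)$. The function $E$ is continuous and nonincreasing.*
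3. *$E(\varepsilon)\ge\log(1/\varepsilon)$. If $\psi$ is flat, then $\Lambda(\varepsilon)=o(E(\varepsilon))$ as $\varepsilon\to0$.*
4. *If $\psi(v)\ge cv$ on $[v_0,v_1]$ with $c>0$, then $\ell(v_0,v_1)\le c^{-1/2}\big(1+\frac12\log(v_1/v_0)\big)$.*

*Proof.* Part 1 follows from the Cauchy–Schwarz inequality and $\int b'/(b+\psi(v_0))^2\le1/(b(v_0)+\psi(v_0))$.

For part 2, restrict $b$ or extend it by constants. Continuity then follows from part 1.

For part 3, the choice $b=\psi$ gives
$$E(\varepsilon)\ge\tfrac12\int_{\varepsilon^2}^1(\psi')^{-1/2}(\log\psi)'\,dv .$$
Now use $\psi'\le1$ and $\psi(\varepsilon^2)\le\varepsilon^2\psi(1)$. In the flat case, use also that $(\psi')^{-1/2}\to\infty$ at zero.

For part 4, put $Z=b+cv$. On the interval where $Z\le cv_1$, use $\sqrt{b'}\le Z'/(2\sqrt c)$. On the rest, use part 1. □

## 3. Main Contributions

**Assumptions**

**(A1)** $H_1,H_2$ are real Hilbert spaces, and $L:H_1\to H_2$ is bounded and linear.

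**(A2)** $A:H_1\to H_1$ is monotone and Lipschitz continuous, and $B$ is maximal monotone on $H_1$.

**(A3)** $T:H_1\to H_1$ is $\zeta_1$-demimetric with $\zeta_1<1$, that is,
$$2\langle x-Tx,x-p\rangle\ge(1-\zeta_1)\|x-Tx\|^2\qquad(x\in H_1,\ p\in F(T)).$$
Moreover, $I-T$ is closed at zero: $x_n\to x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$. The mapping $S:H_2\to H_2$ has the same properties with a constant $\zeta_2<1$.

**(A4)** $f:H_1\to H_1$ is a $\psi$-contraction, and $\Gamma\ne\emptyset$.

Demicontractive mappings are demimetric. The closedness of $I-S$ is not listed among the hypotheses in [4], but it holds for every continuous $S$. The sets $F(T)$ and $F(S)$ are intersections of the half-spaces in (A3), and $A+B$ is maximal monotone. Hence $\Gamma$ is closed and convex.

**Algorithm 3.1.** Let $A=B=0$ and $S=I$, and let $T$ be nonexpansive, so that $\Gamma=F(T)$. Then (1.2) becomes

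$$x_n=u_n+\alpha_n(u_n-u_{n-1}),\qquad u_{n+1}=\beta_nf(x_n)+(1-\beta_n)T_\mu x_n. \tag{3.1}$$

Here $\mu$ and $\beta_n$ are as in Lemma 2.3. The number $\alpha_n$ is computed from the past by any deterministic rule that ensures $\|x_n-u_n\|=o(\beta_n)$.

**Algorithm 3.2.** Take $\mathcal C_1=H_1$, $\lambda_1>0$ and $\mu\in(0,1)$. Let $u_n$ be the fixed point of $P_{\mathcal C_n}f$, and let $z_n=J^B_{\lambda_n}(u_n-\lambda_nAu_n)$. Let $\mathcal C_{n+1}$ consist of the points $p\in\mathcal C_n$ with

$$\begin{cases}\langle u_n-z_n-\lambda_n(Au_n-Az_n),\,z_n-p\rangle\ge0,\\ 2\langle u_n-Tu_n,\,u_n-p\rangle\ge(1-\zeta_1)\|u_n-Tu_n\|^2,\\ 2\langle(I-S)Lu_n,\,Lu_n-Lp\rangle\ge(1-\zeta_2)\|(I-S)Lu_n\|^2.\end{cases} \tag{3.2}$$

Put $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|u_n-z_n\|/\|Au_n-Az_n\|\}$, or $\lambda_{n+1}=\lambda_n$ if $Au_n=Az_n$.

This is an implicit version of the shrinking projection method with viscosity (see Kimura and Nakajo [9]), with a cut taken from Tseng's splitting [19]. It uses neither $\|L\|$ nor the Lipschitz constant of $A$. Its purpose here is to show that our lower bound is attained.

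**Definition 3.1.** Fix $f:H\to H$. A *deterministic method* produces query points $q_n$ and outputs $u_n$, $n\ge1$, both of which are arbitrary functions of $Tq_1,\dots,Tq_{n-1}$. It is *correct* if $u_n$ converges strongly to the viscosity solution of $F(T)$ for every firmly nonexpansive $T:H\to H$ with $F(T)\neq\emptyset$.

Such a method may know $f$ completely and may use unlimited memory and computation. Several queries per output are covered by repeating outputs.

**Remark 3.1.** Algorithm 3.1 converges to $u^*$, and in particular it is correct. Indeed, Lemma 2.3 with $w=f(u^*)$ gives $h_n\to u^*$. By (2.2),
$$\|u_{n+1}-h_{n+1}\|\le(1-\gamma_r\beta_n)\|u_n-h_n\|+\beta_n(\gamma_rr+o(1)).$$
Hence $\limsup\|u_n-h_n\|\le r$ for every $r>0$. No convergence result from [4] is used below.

## 4. Convergence Analysis

Call $\{y_j\}$ a *chain* if
$$\langle Gy_j,y_m-y_j\rangle\ge0\qquad\text{whenever } j<m.$$
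It is a chain *towards $u^*$* if also $\langle Gy_j,u^*-y_j\rangle\ge0$ for all $j$. We first bound the entropy of chains. We then construct an extremal chain and force every correct method to visit it.

### 4.1. The upper bound

**Lemma 4.1.** *Let $\psi$ be a gauge, $D\ge1$ and $\eta>0$. There is $C=C(\psi,D,\eta)$ with the following property. If $f$ is a $\psi$-contraction and $\|Gu^*\|\le D$, then every chain towards $u^*$ lies within distance $R=2D/\psi(1)$ of $u^*$ and satisfies*

$$\log N(\varepsilon)\le(\pi+\eta)E(\varepsilon)+C\Lambda(\varepsilon),\qquad0<\varepsilon<1. \tag{4.1}$$

*Proof.* Let $d=\|y_j-u^*\|$. The chain condition and (2.1) give $\psi(d^2)\le2Dd$. Since $\psi(d^2)\ge\psi(1)d^2$ for $d\ge1$, we get $d\le R$. Note that $R\ge2D\ge2$.

Take $n$ terms at mutual distance at least $\varepsilon$, and relabel them $y_0,\dots,y_{n-1}$ in their original order. Set $y_j=u^*$ for all other $j\in\mathbb Z$, and put
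$$Y_j=y_j-u^*,\qquad W_j=Gy_j-Gu^*.$$
We shall average the chain inequalities over index differences, at a scale governed by a parameter $\tau$.

*Step 1: the weights.* Fix $0<s<1/2$. For $\tau\in\mathbb R$ and $|z|\le1$, let
$$K(z)=\frac{e^\tau(1-z)^s}{1+e^\tau(1-z)^s}.$$
The Taylor coefficients of $1-(1-z)^s$ are nonnegative and sum to $1$. Expanding $1-K$ in a geometric series therefore gives
$$K(z)=\sum_{m\ge0}p_m(1-z^m),\qquad p_m\ge0,\quad\sum_{m\ge0}p_m=1,\quad p_0\le e^{-\tau}.$$
Since $\min\{m/n,1\}\le2(1-(1-1/n)^m)$, we have

$$\delta:=\sum_mp_m\min\{m/n,1\}\le2K(1-1/n)\le2e^\tau n^{-s}. \tag{4.2}$$

Put $t_s=\tan(\pi s/2)$ and write $K=k_1+\mathrm ik_2$. The number
$$K\,\overline{(1-K)}=k_1-k_1^2-k_2^2+\mathrm ik_2$$
is a nonnegative multiple of $(1-z)^s$. Hence $|k_2|\le t_s(k_1-k_1^2-k_2^2)$. Also, $\partial_\tau K=K(1-K)$ has real part $k_1-k_1^2+k_2^2$. It follows that

$$|\operatorname{Im}K|\le t_s\,\partial_\tau\operatorname{Re}K. \tag{4.3}$$

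*Step 2: a differential inequality.* For an array $a_{jm}$, write $[a_{jm}]=\frac1n\sum_{m\ge0}p_m\sum_{j\in\mathbb Z}a_{jm}$. Define
$$V=[\|Y_j-Y_{j+m}\|^2],\qquad Q=[\|W_j-W_{j+m}\|^2],$$
$$\Sigma_0=[\langle W_j-W_{j+m},Y_j-Y_{j+m}\rangle],\qquad\Sigma_1=[\langle W_j,Y_j-Y_{j+m}\rangle].$$

For $j\ge0$, the chain condition reads $\langle W_j,Y_j-Y_{j+m}\rangle\le\langle Gu^*,Y_{j+m}-Y_j\rangle$. The right sides sum to
$$-\langle Gu^*,Y_0+\dots+Y_{m-1}\rangle\le DR\min\{m,n\}.$$
Since $W_j=0$ for $j<0$, we obtain $\Sigma_1\le DR\delta$.

In the complexification of $H$, let $\hat Y(\xi)=\sum_jY_je^{-\mathrm ij\xi}$, and define $\hat W$ likewise. Evaluate $K$ at $e^{\mathrm i\xi}$ and integrate with respect to $d\xi/2\pi$ on $[-\pi,\pi]$. Parseval's identity gives
$$V=\frac2n\int\operatorname{Re}K\,\|\hat Y\|^2,\qquad Q=\frac2n\int\operatorname{Re}K\,\|\hat W\|^2,$$
$$\Sigma_0-2\Sigma_1=\frac2n\int\operatorname{Im}K\,\operatorname{Im}\langle\hat Y,\hat W\rangle.$$
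Thus $V$ and $Q$ are nondecreasing $C^1$ functions of $\tau$. Also $V\le2R^2$, because $\operatorname{Re}K\le1$. By (4.3) and the Cauchy–Schwarz inequality,

$$\Sigma_0\le2DR\delta+t_s\sqrt{V'Q'}. \tag{4.4}$$

Let $V_0$ be the part of $V$ that comes from $0\le j<n$. Then $0\le V-V_0\le R^2\delta$. Inequality (2.1), together with Jensen's inequality for the weights $p_m/n$, gives
$$2\Sigma_0\ge Q+\psi(V_0)\ge Q+\psi(V)-R^2\delta.$$
Combining this with (4.4), and using the separation of the points for the second inequality, we get

$$Q+\psi(V)\le2t_s\sqrt{V'Q'}+3R^2\delta,\qquad V\ge\varepsilon^2(1-p_0-\delta). \tag{4.5}$$

*Step 3: integration.* Let $\omega=s\psi(\varepsilon^2)/(5R^2)$ and
$$J=[\log(1/\omega),\ s\log n-\log(2/\omega)].$$
On $J$ we have $p_0,\delta\le\omega$, by (4.2). Hence $\tilde V=V+2\omega$ lies in $[\varepsilon^2,3R^2]$. Since $(3R^2+2)\omega\le s\psi(\tilde V)$, inequality (4.5) yields
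$$(1-s)\big(Q+\psi(\tilde V)\big)\le2t_s\sqrt{\tilde V'Q'}\qquad\text{on }J.$$
In particular $\tilde V'>0$ on $J$. So $Q$, as a function of $\tilde V$, is admissible in the definition of $\ell$. Dividing by $Q+\psi(\tilde V)$ and integrating gives
$$s\log n-\log(2/\omega^2)\le\frac{2t_s}{1-s}\,\ell(\varepsilon^2,3R^2).$$
This also holds when $J$ is empty. By Lemma 2.4, $\ell(\varepsilon^2,3R^2)\le E(\varepsilon)+\sqrt{3R^2/\psi(1)}$. Finally, $2t_s/(s(1-s))\to\pi$ as $s\to0$. Choosing $s$ small in terms of $\eta$ proves (4.1). □

**Theorem 4.1.** *Assume (A1)–(A4). Let $\eta>0$, $D\ge1$ and $\|u^*-f(u^*)\|\le D$.*

1. *Algorithm 3.2 converges strongly to $u^*$ and satisfies (4.1), with $C=C(\psi,D,\eta)$.*
2. *Suppose that $\psi(v)\ge c_0v^M$ on $[0,1]$ for some $c_0,M>0$. In Algorithm 3.1, let $\|u_1-u^*\|\le D$, $\beta_n=(n+1)^{-a}$ and $\|x_n-u_n\|\le\beta_nn^{-c}$, where $0<a<1$ and $c>0$. Then (4.1) holds with $C=C(\psi,D,\eta,a,c)$.*

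*In both cases, $\limsup_{\varepsilon\to0}\log N(\varepsilon)/E(\varepsilon)\le\pi$ if $\psi$ is flat.*

*Proof.* (1) We have $\lambda_n^{-1}(u_n-z_n)-Au_n\in Bz_n$. Monotonicity of $A+B$ and (A3) show that every $p\in\Gamma$ satisfies (3.2). The sets $\mathcal C_n$ thus decrease and contain $\Gamma$, so $\{u_n\}$ is a chain towards $u^*$. Lemma 4.1 gives (4.1).

In particular, $\{u_n\}$ is totally bounded. Two cluster points $p,q$ satisfy $\langle Gp,q-p\rangle\ge0$ and $\langle Gq,p-q\rangle\ge0$, so they coincide by (2.1). Therefore $u_n\to\bar u\in\bigcap_n\mathcal C_n$.

Put $p=\bar u$ in (3.2). The last two inequalities give $(I-T)u_n\to0$ and $(I-S)Lu_n\to0$. Since $A$ is Lipschitz continuous, $\lambda_n$ decreases to a positive limit. Hence, for some $\mu'<1$ and all large $n$,
$$\lambda_n\|Au_n-Az_n\|\le\mu'\|u_n-z_n\|.$$
The first inequality in (3.2) then gives $(1-\mu')\|u_n-z_n\|\le2\|u_n-\bar u\|\to0$. By (A3) and the closedness of the graph of $B$, we have $\bar u\in\Gamma$. Passing to the limit in $\langle Gu_n,p-u_n\rangle\ge0$ for $p\in\Gamma$ shows that $\bar u=u^*$.

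(2) The mapping $\beta_nf+(1-\beta_n)T_\mu$ is a $\beta_n\psi$-contraction. Let $y_n$ be its fixed point. Then $(I-T_\mu)y_n=-\theta_nGy_n$, where $\theta_n=\beta_n/(1-\beta_n)$ is strictly decreasing. For $j<m$, monotonicity of $I-T_\mu$ and of $G$ gives
$$0\le\langle\theta_jGy_j-\theta_mGy_m,\,y_m-y_j\rangle\le(\theta_j-\theta_m)\langle Gy_j,y_m-y_j\rangle.$$
The same holds with $(u^*,0)$ in place of $(y_m,\theta_m)$. So $\{y_n\}$ is a chain towards $u^*$.

By Lemma 4.1, both $\|y_n-u^*\|$ and $\|f(y_n)-T_\mu y_n\|$ are at most $C$. The same is true of $\|u_n-u^*\|$, because (2.2) with $r=1$ gives
$$\|u_{n+1}-u^*\|\le(1-\gamma_1\beta_n)\|u_n-u^*\|+\beta_n(D+2).$$

For $j<n$ and $r>0$, (2.2) also gives
$$\|u_{j+1}-y_n\|\le(1-\gamma_r\beta_j)\|u_j-y_n\|+\beta_j\big(\gamma_rr+j^{-c}+C(1-\beta_n/\beta_j)\big).$$
Let $n\ge4$, $m=\lfloor n^{(1+a)/2}/2\rfloor$ and $\sigma=\min\{c,(1-a)/2\}$. For $n-m\le j<n$, we have $j\ge n/2$ and $1-\beta_n/\beta_j\le n^{-\sigma}$. Iterating over these $j$, and using $m\beta_n\ge n^\sigma/C$, we obtain
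$$\|u_n-y_n\|\le r+\frac{Cn^{-\sigma}}{\gamma_r}+Ce^{-\gamma_rm\beta_n}\le r+\frac{C'n^{-\sigma}}{\gamma_r}.$$

Take $r=\psi(\varepsilon^2)/16$. By the power lower bound on $\psi$, there is $n_0$ with $\log n_0\le C\Lambda(\varepsilon)$ such that $\|u_n-y_n\|\le2r$ for $n\ge n_0$. Hence $N(\varepsilon)$ for $\{u_n\}$ is at most $n_0$ plus $N(\varepsilon')$ for $\{y_n\}$, where $\varepsilon'=\varepsilon-4r$.

Since $\varepsilon^2-\varepsilon'^2\le\psi(\varepsilon^2)/2\le\psi(\varepsilon'^2)$, Lemma 2.4 gives $E(\varepsilon')\le E(\varepsilon)+1$. Also $\Lambda(\varepsilon')\le2\Lambda(\varepsilon)$. Lemma 4.1 now proves (4.1).

The last assertion follows from Lemma 2.4(3). □

### 4.2. The lower bound

The next lemma is a form of the logarithmic growth of triangular truncation, found by Kwapień and Pełczyński [12]. Its asymptotic constant $1/\pi$ was determined in [1].

**Lemma 4.2.** *Let $n\ge1$, $0<\eta<1$ and $0\le\theta\le1$. There are unit vectors $X_j,X_j'$, $1\le j\le n$, in a real Hilbert space such that $\langle X_j',X_j\rangle=\theta$ and, for $j<m$,*
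$$\langle X_j,X_m\rangle=\langle X'_j,X'_m\rangle\ge0,\qquad\langle X_j',X_m\rangle=-\langle X_m',X_j\rangle\ge(1-\theta)\frac{\pi/2-\eta}{\log(4n/\eta^2)}.$$

*Proof.* Put $p=\eta/2$ and $q=2n/\eta$. Consider the probability measure on $(0,\infty)$ with density $(e^{-p\xi}-e^{-q\xi})/(\xi\log(q/p))$. By Frullani's integral, its characteristic function is
$$\chi(t)=\frac1{\log(q/p)}\log\frac{q-\mathrm it}{p-\mathrm it}.$$
Thus $\operatorname{Re}\chi\ge0$. For $1\le t\le n$,
$$\log(q/p)\operatorname{Im}\chi(t)=\arctan(t/p)-\arctan(t/q)\ge\pi/2-\eta.$$
Regard the complex $L^2$ space of this measure as a real Hilbert space, and let $e_j$ be the standard basis of $\mathbb R^n$. The required vectors are
$$X_j=(\sqrt{1-\theta}\,e^{\mathrm ij\xi},\ \sqrt\theta\,e_j),\qquad X_j'=(\mathrm i\sqrt{1-\theta}\,e^{\mathrm ij\xi},\ \sqrt\theta\,e_j).\qquad\square$$

In the following lemma, $w_\nu$ will become the value of $G$ at $y_\nu$.

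**Lemma 4.3.** *Let $0<\varepsilon<\varrho\le1$ and $0<\eta<1$. There are numbers $V,Q\in[0,\varrho^2]$ and a nonempty finite ordered family of pairs $(y_\nu,w_\nu)$ in a Euclidean space with these properties.*

1. *$\|y_\nu\|^2=V/2$, $\|w_\nu\|^2=Q/2$ and $\langle w_\nu,y_\nu\rangle=(Q+\psi(V))/4$.*
2. *For $\nu<\nu'$, we have $\|y_\nu-y_{\nu'}\|\ge\varepsilon$, $\langle w_\nu,y_{\nu'}-y_\nu\rangle\ge0$, and*
$$2\langle w_\nu-w_{\nu'},y_\nu-y_{\nu'}\rangle\ge\|w_\nu-w_{\nu'}\|^2+\psi(\|y_\nu-y_{\nu'}\|^2). \tag{4.6}$$
3. *The logarithm of the number of pairs is at least $(\pi-2\eta)e^{-\eta}\ell(\varepsilon^2,\varrho^2)-C_\eta\Lambda(\varepsilon)$, where $C_\eta$ depends only on $\eta$.*

*Proof. Step 1: discretization.* Choose $b$ whose integral over $[\varepsilon^2,\varrho^2]$ is at least $\ell(\varepsilon^2,\varrho^2)-1$. Replace $b$ by $\min\{b,\varrho^2\}$. By Lemma 2.4(1), this lowers the integral by at most $1$.

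The continuous increasing function $b+\psi$ now takes values in $[\psi(\varepsilon^2),2]$. Cut the interval into at most $1+\Lambda(\varepsilon)/\eta$ pieces, on each of which $b+\psi$ grows by a factor of at most $e^\eta$.

For the $i$th piece, let $v_i$ be its length, $b_i$ the increment of $b$, and $\bar Z_i$ the final value of $b+\psi$. Put $g_i=\sqrt{v_ib_i}$. By the Cauchy–Schwarz inequality, this piece contributes at most $e^\eta g_i/\bar Z_i$ to the integral. Define
$$a_i=\frac{\eta^2}4\exp\Big(\Big(\frac\pi2-\eta\Big)\Big(\frac{2g_i}{\bar Z_i}-1\Big)\Big),\qquad n_i=\lfloor a_i\rfloor.$$
Then

$$\sum_{i:\,n_i\ge1}\log n_i\ge\sum_i\log(a_i/2)\ge(\pi-2\eta)e^{-\eta}\ell(\varepsilon^2,\varrho^2)-C_\eta\Lambda(\varepsilon). \tag{4.7}$$

Discard the pieces with $n_i=0$. If none remain, the single pair $(0,0)$ with $V=Q=0$ proves the lemma. Otherwise number the remaining pieces $1,\dots,d$ from left to right, and put
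$$V_i=\varepsilon^2+\sum_{l\le i}v_l,\qquad Q_i=\sum_{l\le i}b_l,\qquad Z_i=Q_i+\psi(V_i)\quad(1\le i\le d),\qquad Z_0=0.$$
Since $Z_i\le\bar Z_i$, the definition of $n_i$ gives

$$(2g_i-Z_i)\,\frac{\pi/2-\eta}{\log(4n_i/\eta^2)}\ge Z_i. \tag{4.8}$$

In particular, $\theta_i=(Z_i-Z_{i-1})/(2g_i)$ lies in $[0,1]$.

*Step 2: the family.* The indices are the words $\nu=(j_d,\dots,j_1)$ with $1\le j_i\le n_i$. They are ordered lexicographically, with $j_d$ most significant. Property 3 is then (4.7).

For every level $i$ and every prefix $(j_d,\dots,j_{i+1})$, take a copy of the system in Lemma 4.2 with parameters $n_i,\eta,\theta_i$. Place all these copies in mutually orthogonal subspaces. Let $X_{\nu,i}$ and $X'_{\nu,i}$ be the vectors numbered $j_i$ in the copy belonging to the prefix of $\nu$. Take further orthonormal vectors $e_\nu$, orthogonal to all the copies, and set
$$y_\nu=\frac{\varepsilon}{\sqrt2}e_\nu+\sum_{i=1}^d\sqrt{\frac{v_i}2}\,X_{\nu,i},\qquad w_\nu=\sum_{i=1}^d\sqrt{\frac{b_i}2}\,X'_{\nu,i}.$$
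Property 1 holds with $V=V_d$ and $Q=Q_d$.

Let $\nu<\nu'$, and let $i$ be the highest level at which they differ. Components above level $i$ cancel in differences. Components below level $i$ belong to orthogonal copies. Therefore
$$\varepsilon^2\le\|y_\nu-y_{\nu'}\|^2\le V_i,\qquad\|w_\nu-w_{\nu'}\|^2\le Q_i.$$
The mixed terms at level $i$ cancel by antisymmetry, so
$$2\langle w_\nu-w_{\nu'},y_\nu-y_{\nu'}\rangle=2\sum_{l\le i}g_l\theta_l=Z_i=Q_i+\psi(V_i).$$
This proves (4.6). Finally,
$$\langle w_\nu,y_{\nu'}-y_\nu\rangle=\frac{g_i}2\langle X'_{\nu,i},X_{\nu',i}\rangle-\frac{Z_i}4\ge0,$$
by Lemma 4.2, inequality (4.8), and $2g_i(1-\theta_i)\ge2g_i-Z_i$. □

**Theorem 4.2.** *For every flat gauge $\psi$ there is a $\psi$-contraction $f$ on $\ell^2$ with the following property. For each correct deterministic method there is a firmly nonexpansive mapping $T$, with exactly one fixed point, on which the outputs satisfy*

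$$\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{E(\varepsilon)}\ge\pi. \tag{4.9}$$

*Proof. Step 1: one chain for all scales.* By Lemma 2.4, there is a strictly decreasing sequence $\varepsilon_k\le e^{-k}$ with $E(\varepsilon_k)=k$.

For $k\ge2$, apply Lemma 4.3 with $\varepsilon=\varepsilon_{k^2}$ and $\varrho=\varepsilon_k$. Then $\ell(\varepsilon^2,\varrho^2)\ge k^2-k$ and $\Lambda(\varepsilon)=o(k^2)$. If $\eta=\eta_k$ tends to zero slowly enough, the $k$th family has at least $\exp((\pi-o(1))k^2)$ members.

Place these families in mutually orthogonal subspaces of $H_0=\ell^2$, all orthogonal to a unit vector $e$. Let $(y,w)$ and $(y',w')$ come from different families, with parameters $V,Q$ and $\tilde V,\tilde Q$. Convexity of $\psi$ gives
$$2\langle w-w',y-y'\rangle=\frac{Q+\tilde Q}2+\frac{\psi(V)+\psi(\tilde V)}2\ge\|w-w'\|^2+\psi(\|y-y'\|^2).$$
So (4.6) also holds across families.

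Put $c_k=1+\sum_{2\le i<k}\varepsilon_i^2$, and replace each pair $(y,w)$ of the $k$th family by $(y+c_ke,\,w+c_ke)$. This preserves (4.6), because $\psi$ is $1$-Lipschitz. It does not change the chain inequalities within a family. For pairs from families $k<k'$, it gives
$$\langle w+c_ke,\ y'+c_{k'}e-y-c_ke\rangle=-\frac{Q+\psi(V)}4+c_k(c_{k'}-c_k)\ge-\frac{\varepsilon_k^2}2+\varepsilon_k^2>0.$$

List the shifted pairs, family after family, as $(y_j,w_j)$, $j\ge1$. The points $y_j$ are distinct and converge to $y_\infty=(\lim c_k)e$. By (4.6) and Lemma 2.2, there is a $\psi$-contraction $f_0$ on $H_0$ with $f_0(y_j)=y_j-w_j$. On $H=H_0\times\mathbb R\cong\ell^2$, define the $\psi$-contraction
$$f(x,t)=(f_0(x),0).$$

Let $\mathcal K_j$ be the closed convex hull of $\{y_m:m\ge j\}$. These sets decrease to $\{y_\infty\}$. By the chain inequalities, the viscosity solution of $\mathcal K_j\times\{t\}$ is $(y_j,t)$. For $y_j$ in the $k$th family, set
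$$r_j=(\varepsilon_{k^2}-\varepsilon_{(k+1)^2})/2.$$

*Step 2: construction of $T$.* We use a resisting oracle in the manner of Nemirovsky and Yudin [14]. The last coordinate serves to hide future constraints from past queries.

Start with $I_0=[0,1]$ and $j(0)=1$. Suppose that $n-1$ answers have been given. They determine $u_n$ and $q_n=(x_n,t_n)$. Make the following choices.

- If the $H_0$-component of $u_n$ is within $r_{j(n-1)}$ of $y_{j(n-1)}$, put $j(n)=j(n-1)+1$. Otherwise put $j(n)=j(n-1)$.
- Let $I_n$ be the first or the last closed quarter of $I_{n-1}$, chosen so that $\operatorname{dist}(t_n,I_n)\ge4^{-n}$. Let $\sigma_n$ be the sign of $t_n-t$ for $t\in I_n$.
- Put $s_n=4^{-n}/2$. Choose $d_n>0$ such that $d_n\operatorname{dist}(x_i,\mathcal K_{j(n)})<s_n$ for all $i\le n$.

Let $P_n$ be the proximal mapping of $s_nh_n$, where
$$h_n(x,t)=\max\{\operatorname{dist}(t,I_n),\ d_n\operatorname{dist}(x,\mathcal K_{j(n)})\}.$$
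It is firmly nonexpansive, and $F(P_n)=\mathcal K_{j(n)}\times I_n$. For $i\le n$, the first term of the maximum is strictly larger at $(x_i,t_i-\sigma_is_n)$. So $h_n$ has gradient $(0,\sigma_i)$ there, and

$$P_nq_i=(x_i,\,t_i-\sigma_is_n)\qquad(i\le n). \tag{4.10}$$

Answer the $n$th query with

$$\sum_{1\le m<n}2^{-m}P_mq_n+\sum_{m\ge n}2^{-m}(x_n,\,t_n-\sigma_ns_m), \tag{4.11}$$

which depends only on the choices made so far.

Having made all the choices, let $\bigcap_nI_n=\{t^*\}$ and
$$T=\sum_{m\ge1}2^{-m}P_m.$$
Every $P_m$ fixes $p=(y_\infty,t^*)$. Hence the series converges and $T$ is firmly nonexpansive. By (4.10), the answer (4.11) equals $Tq_n$. We have therefore described the actual run of the method on $T$. Moreover, the inequality
$$\|Tu-p\|^2\le\|u-p\|^2-\sum_m2^{-m}\|u-P_mu\|^2$$
shows that $F(T)=\bigcap_mF(P_m)=\big(\bigcap_m\mathcal K_{j(m)}\big)\times\{t^*\}$.

*Step 3: counting.* Suppose that $j(n)$ is eventually equal to some $j$. Then $F(T)=\mathcal K_j\times\{t^*\}$, and correctness gives $u_n\to(y_j,t^*)$. This forces another increase of $j(n)$, a contradiction.

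Hence $j(n)\to\infty$ and $F(T)=\{p\}$. For every $j$, some output has its $H_0$-component within $r_j$ of $y_j$. The outputs obtained in this way from the $k$th family are at mutual distance at least $\varepsilon_{(k+1)^2}$. For $\varepsilon_{(k+2)^2}<\varepsilon\le\varepsilon_{(k+1)^2}$, we thus have
$$\log N(\varepsilon)\ge(\pi-o(1))k^2,\qquad E(\varepsilon)\le(k+2)^2.$$
This proves (4.9). □

**Corollary 4.1.** *Let $\psi$ be flat, and let $f$ be as in Theorem 4.2. For every choice of parameters allowed in Algorithm 3.1, there is a firmly nonexpansive $T$ on which (4.9) holds. For Algorithm 3.2, there is such a $T$ on which*
$$\log N(\varepsilon)=(\pi+o(1))E(\varepsilon).$$
*The same is true of Algorithm 3.1 under the conditions of Theorem 4.1(2).*

*Proof.* Both algorithms are correct, by Remark 3.1 and Theorem 4.1(1). Apply Theorems 4.1 and 4.2. □

**Remark 4.1.** A Banach contraction has a linear gauge. In that case, (4.1) and Lemma 2.4(4) bound $N(\varepsilon)$ by a polynomial in $1/\varepsilon$. For every flat gauge, (4.9) and Lemma 2.4(3) show that $N(\varepsilon)$ must outgrow all such polynomials. This cost comes from the requirement to converge to the solution selected by $f$. A method that may return any solution can replace $f$ by a constant.

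## 5. Applications

**The split linear inverse problem.** As in [4, Section 5], we seek a minimizer $u$ of $\mathcal F+\mathcal G$ with $Lu\in F(S)$, and we assume that one exists. Let $\mathcal F$ be convex with Lipschitz continuous gradient, let $\mathcal G$ be proper, convex and lower semicontinuous, and let $S$ be nonexpansive.

Algorithm 3.2, with $A=\nabla\mathcal F$, $B=\partial\mathcal G$ and $T=I$, solves this problem with the entropy bound (4.1). For flat gauges, the leading term cannot be lowered even when $\mathcal G=0$ and $S=I$.

**Corollary 5.1.** *Let $\psi$ be flat, and let $f$ be as in Theorem 4.2. Suppose that a deterministic method uses only gradient evaluations, and converges strongly to the viscosity solution of $\operatorname{argmin}\mathcal F$ for every convex $\mathcal F$ on $\ell^2$ that has a minimizer and a $1$-Lipschitz gradient. Then (4.9) holds on one such function with a unique minimizer.*

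*Proof.* In the proof of Theorem 4.2, $I-P_m$ is the gradient of the Moreau envelope $\mathcal F_m$ of $s_mh_m$, and $0\le\mathcal F_m(u)\le\frac12\|u-p\|^2$. Thus $\mathcal F=\sum2^{-m}\mathcal F_m$ is convex, with $1$-Lipschitz gradient $I-T$. Evaluating $T$ is equivalent to evaluating $\nabla\mathcal F$, and correctness was used only for this $T$. □

## 6. Illustrations

Parts 1, 2 and 4 of Lemma 2.4 use only that $\psi$ is positive and increasing. Intervals away from zero contribute a bounded amount to $E$. Hence replacing $\psi$ by a function asymptotic to it at zero changes $E(\varepsilon)$ only by a factor $1+o(1)$.

**Example 6.1 (power gauges).** Let $\psi(v)\sim cv^{1+\gamma}$ with $c,\gamma>0$. The substitutions $v=\varepsilon^2t$ and $b=c\,\varepsilon^{2+2\gamma}\tilde b$ show that the optimal entropy is
$$(1+o(1))\,\frac{\pi\kappa_\gamma}{\sqrt c}\,\varepsilon^{-\gamma},\qquad\kappa_\gamma=\sup_{\tilde b}\int_1^\infty\frac{\sqrt{\tilde b'(t)}}{\tilde b(t)+t^{1+\gamma}}\,dt.$$
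The constant satisfies
$$\frac{\sqrt{1+\gamma}}\gamma\le\kappa_\gamma\le\frac{2\sqrt{1+\gamma}}\gamma.$$
For the lower bound, take $\tilde b=t^{1+\gamma}$. For the upper bound, put $Z=\tilde b+t^{1+\gamma}$ and $\sigma=\gamma/(2+2\gamma)$. The square of the integral is at most $\int Z'Z^{-1-\sigma}\cdot\int Z^{\sigma-1}\le2/(\sigma\gamma)$.

**Example 6.2 (logarithmic gauges).** Let $\psi(v)\sim v(\log(1/v))^{-2\gamma}$ with $\gamma>0$. The optimal entropy is
$$(1+o(1))\,\frac{2^\gamma\pi}{1+\gamma}\,\big(\log(1/\varepsilon)\big)^{1+\gamma}.$$
For the lower bound on $E$, take $b=v(\log(1/v))^{-2\gamma}$ on $[\varepsilon^2,1/e]$. For the upper bound, apply Lemma 2.4(4) on each interval $[e^{-(k+1)^2},e^{-k^2}]$. This gives the terms $(k+1)^{2\gamma}(k+3/2)$, which we sum over $k\le\sqrt{2\log(1/\varepsilon)}$.

**Example 6.3 (arbitrarily fast growth).** Let $b$ increase linearly from $0$ to $\psi(2\varepsilon^2)$ on $[\varepsilon^2,2\varepsilon^2]$. For $2\varepsilon^2\le1$, this gives
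$$E(\varepsilon)\ge\frac{\varepsilon}{2\sqrt{\psi(2\varepsilon^2)}}.$$
By choosing $\psi'$ small enough near zero, we can make the unavoidable entropy exceed any prescribed increasing function of $1/\varepsilon$.

**Example 6.4 (harmonic weights).** The experiments in [4] use $\beta_n=1/(5n+2)$. We show that the uniform estimate of Theorem 4.1(2) fails for these weights.

Let $f(x)=x/(1+\|x\|)$. With $P=(1+\|x\|)(1+\|y\|)$, we have
$$\|f(x)-f(y)\|^2=\frac{(\|x\|-\|y\|)^2}{P^2}+\frac{2(\|x\|\|y\|-\langle x,y\rangle)}{P}\le\frac{\|x-y\|^2}{1+\|x-y\|}.$$
So $f$ has the gauge $\psi(v)=v^{3/2}/(1+v^{1/2})$, for which the right side of (4.1) is $O(\varepsilon^{-1/2})$.

Regard $L^2([0,1];\mathbb C)$ as a real space. For a large integer $M$, let $T$ be multiplication by $e^{\mathrm i\xi/M^2}$, so that $u^*=0$. Take $u_1\equiv1$, $\alpha_n=0$, $\mu\le1/2$ and $\beta_n=1/(5n+2)$. Then (3.1) reads
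$$u_{n+1}=s_n\big(1-p_n+p_ne^{\mathrm i\xi/M^2}\big)u_n,$$
where
$$s_n=1-\frac{\beta_n\|u_n\|}{1+\|u_n\|},\qquad p_n=\frac{(1-\beta_n)(1-\mu)}{s_n}\in[\tfrac37,1].$$

Put $r_n=s_1\cdots s_{n-1}$ and $\theta_n=M^{-2}\sum_{j<n}p_j$. Since $\|u_n\|\le r_n$, we have $1/r_{n+1}\le1/r_n+\beta_n$. Hence $r_n\ge1/(2+\log n)$. The inequality $|1-p+pe^{\mathrm ix}-e^{\mathrm ipx}|\le x^2$, valid for $0\le p\le1$, gives
$$\|u_n/r_n-e^{\mathrm i\theta_n\xi}\|\le1/M\qquad(n\le M^3).$$

In this range, $\theta_n$ increases in steps of at most $M^{-2}$ and passes $2\pi M/15$. So each of the orthonormal functions $e^{2\pi\mathrm il\xi}$, $0\le l\le M/15$, is within $2/M$ of some $u_n/r_n$. For large $M$, the corresponding iterates are at mutual distance at least $1/(7\log M)$. Choosing $M=\lfloor e^{1/(7\varepsilon)}\rfloor$ gives, for each small $\varepsilon$, an instance with
$$\log N(\varepsilon)\ge\frac1{7\varepsilon}-O(1).$$

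For this gauge, changing the weights to $(n+1)^{-a}$ thus lowers the worst-case entropy from at least order $\varepsilon^{-1}$ to $(\pi\kappa_{1/2}+o(1))\varepsilon^{-1/2}$. By Theorem 4.2, no correct deterministic method can lower it further.

## 7. Conclusion

For every flat gauge, we determined to first order the least worst-case entropy of a deterministic method that converges to the Meir–Keeler viscosity solution. It is $\pi E(\varepsilon)$. The lower bound applies to the scheme of Enyi *et al.* and already occurs in smooth convex minimization on $\ell^2$.

The implicit Algorithm 3.2 attains the bound under (A1)–(A4). For the explicit scheme, we proved optimality for one nonexpansive constraint under the conditions of Theorem 4.1(2), and we claim no upper bound for (1.2) in its full generality. Randomized methods and a closed form for $\kappa_\gamma$ are not treated here.
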